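# Sinkhorn Flow at the Statistical Limit: Optimal Last-Iterate Rates under Noise and Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large applications, the marginals that drive the Sinkhorn algorithm are estimated rather than computed. Karimi, Hsieh and Krause showed that small step-sizes preserve convergence under such noise. Their rate drops from $1/n$ to $n^{-1/2}$, and it holds only for an average of the iterates. We show that both losses can be avoided. A $\chi^2$ version of their Sinkhorn flow has last-iterate squared Hellinger error $\tilde O(1/n+b^2)$ after $n$ noisy evaluations with bias $b$. This holds on arbitrary Polish spaces, for every problem of finite value, and it is optimal up to logarithms. No step-size schedule gives the original scheme a last-iterate rate better than $n^{-2/3}$. For semi-discrete transport onto $m$ equally weighted atoms, one pass over $n$ samples gives every atom its mass up to the optimal relative error $\tilde O(\sqrt{m/n})$. No regularity of the source is needed, and the regularization enters only logarithmically. The main tool is a maximum principle for Sinkhorn flows that survives persistent errors.

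## 1 Introduction

Entropic optimal transport and Schrödinger bridges are usually computed by repeatedly comparing a marginal of the current coupling with its target and correcting a potential. With exact comparisons this is the Sinkhorn algorithm. Its marginal error after $n$ steps is at most $H_0/n$ in relative entropy, where $H_0$ is the value of the problem (Léger, 2021; Aubin-Frankowski et al., 2022). The bound involves no dimension, spectral gap or bound on the cost.

In practice the comparison is made with samples or a trained model. Karimi et al. (2024) addressed this by embedding Sinkhorn in a continuous-time flow, whose discretization with step-size $\gamma$ they call $\gamma$-Sinkhorn. For unbiased noise they proved a rate of $n^{-1/2}$ for the averaged coupling. They also proved convergence of the last iterate, under a precompactness assumption and without a rate.

This leaves open how much noise really costs. The familiar routes from $n^{-1/2}$ to $1/n$ in stochastic optimization use a quadratic objective, strong convexity, or global smoothness in a Hilbert norm. None is available here with constants that depend only on $H_0$. We show that noise nevertheless costs only logarithmic factors in the rate.

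Our contributions are the following.

- We identify a barrier. Noise induces a systematic drift in $\gamma$-Sinkhorn, and under every step-size schedule its last iterate has worst-case error $\Omega(n^{-2/3})$ (Proposition 3.1).
- We prove a robust maximum principle (Theorem 3.2). Errors of size $\eta$ acting for a time $t$ raise the marginal density ratio by only $\eta$ times logarithms, up to a negligible excess mass.
- We show that a clipped $\chi^2$ flow with geometrically decaying step-sizes has last-iterate error $\tilde O(1/n+b^2)$, and that no algorithm does better (Theorem 3.3 and Proposition 3.4). The bias only has to be small in $L^2$.
- For semi-discrete transport, we reach the statistical limit for all atoms simultaneously, in one pass and with memory linear in the number of atoms (Theorem 4.1 and Proposition 4.2). This extends to unregularized transport.

## 2 Background on the Sinkhorn Flow

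**§ Couplings and potentials.** Let $\mu,\nu$ be probability measures on Polish spaces $\mathcal X,\mathcal Y$. Let $\mathcal C$ be the set of probability measures on $\mathcal X\times\mathcal Y$ with first marginal $\mu$. Fix $\pi^0\in\mathcal C$ with $\pi^0_{\mathcal Y}\ll\nu$. For a cost $c$ and regularization $\varepsilon$, one takes $\pi^0(dy\,|\,x)\propto e^{-c(x,y)/\varepsilon}\nu(dy)$. Our only standing assumption is
$$H_0:=\inf\{H(\pi\,\|\,\pi^0):\pi\in\mathcal C,\ \pi_{\mathcal Y}=\nu\}<\infty ,$$
where $H$ is the relative entropy. For a bounded measurable potential $g$ on $\mathcal Y$, put
$$\pi[g](dx,dy)=\frac{e^{g(y)}\,\pi^0(dx,dy)}{\int e^{g}\,d\pi^0(\cdot\,|\,x)},\qquad r[g]=\frac{d\pi[g]_{\mathcal Y}}{d\nu}.$$
Since $H_0<\infty$, the ratio $r[g]$ is positive $\nu$-a.e.

The coupling $\pi[g]$ is exactly optimal for its own marginals, so its only defect is that $r[g]\ne1$. We measure this by the squared Hellinger distance
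$$\mathsf h^2(g)=\int\big(\sqrt{r[g]}-1\big)^2d\nu .$$
It dominates the squared total variation distance. If $r[g]\le M$, then $H(\pi[g]_{\mathcal Y}\|\nu)\le(2+\log M)\,\mathsf h^2(g)$ (Birgé and Massart, 1998).

**§ The flow and the noise model.** The Sinkhorn flow of Karimi et al. is $\dot g=-\log r[g]$. Their $\gamma$-Sinkhorn scheme is
$$g_{k+1}=g_k-\gamma_k\tilde u_k,\qquad g_0=0,\tag{1}$$
where $\tilde u_k$ estimates $\log r[g_k]$. Exact estimates and $\gamma_k=1$ give the Sinkhorn algorithm.

**Assumption 1.** A call to the oracle at $g$ returns a jointly measurable random function $\tilde u=\log r[g]+\lambda+\omega$. Given the past, the calls made within one step are independent and share the same bias $\lambda$, which may depend on $g$ and on the past. Moreover,
$$\int\lambda^2\,(1+r[g])\,d\nu\le b^2,\qquad \mathbb E\,e^{\theta\omega(y)}\le e^{\theta^2\sigma^2/2}\quad\text{for all }\theta\in\mathbb R,\ y\in\mathcal Y .$$

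None of $\log r[g]$, $\lambda$ and $\omega$ has to be a bounded function.

**§ Earlier work.** Averaging many calls inside each Sinkhorn step does not recover the rate $1/n$. With $k$ steps, one balances a noise term $k/n$ against $1/k$, or against $1/k^2$ under further assumptions (Ghosal and Nutz, 2022). Other stochastic Sinkhorn schemes appear in Mensch and Peyré (2020) and in arXiv:2612.24791.

Stochastic gradient methods on the semi-dual go back to Genevay et al. (2016). Their known fast rates have constants that depend on the curvature at the solution or on the regularity of $\mu$ (Bercu and Bigot, 2021; Genans et al., 2025). Without such constants, Mousavi-Hosseini et al. (2025) bound the $\chi^2$ error of the marginal at rate $n^{-1/2}$, with polynomial dependence on $1/\varepsilon$.

Throughout, $K$ and $K_0$ are sufficiently large universal constants, and $\lesssim$ hides a universal factor.

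## 3 The $\chi^2$-Sinkhorn Flow

We first explain why (1) has to be modified, then define the modified scheme and state its guarantees. The proofs are in Appendix B.

### 3.1 A Barrier for $\gamma$-Sinkhorn

Scheme (1) drives the time average of $\log r$ to zero, whereas the mass constraint concerns $r$ itself. Fluctuations of variance about $\gamma$ separate the two by an amount of order $\gamma$. Large steps write this discrepancy into slow modes, and small steps cannot remove it in time.

**Proposition 3.1.** *For every $n$ and all deterministic $\gamma_0,\dots,\gamma_{n-1}\in[0,1]$, there are a problem with $|\mathcal Y|=3$ and $H_0\le1$, and an oracle with $\sigma=1$ and $b=0$, for which (1) satisfies $\mathbb E\,\mathsf h^2(g_n)\gtrsim n^{-2/3}$.*

### 3.2 The Flow and Its Discretization

We keep the mirror map and constraint of Karimi et al., but take $\frac12\chi^2(\pi_{\mathcal Y}\|\nu)$ as the objective. The mirror flow becomes
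$$\dot g=1-r[g].\tag{2}$$
This is also the $L^2(\nu)$ gradient flow of the convex semi-dual
$$J(g)=\int\log\Big(\int e^g\,d\pi^0(\cdot\,|\,x)\Big)\mu(dx)-\int g\,d\nu .$$
The update direction is not new: see Genevay et al. (2016), and Srinivasan and Jiang (2025) for deterministic variants. Our contribution is its analysis under noise.

**Definition ($\chi^2$-Sinkhorn).** Given integers $L,N\ge1$, set
$$\eta=\frac1{16L^2},\qquad\gamma_0=\frac{\eta}{32},\qquad\gamma_k=2^{-\lfloor k/N\rfloor}\gamma_0 .$$
A *run* consists of the steps
$$g_{k+1}=g_k-\gamma_k(\hat q_k-1),\qquad 0\le k<LN,\tag{3}$$
where $\hat q_k:\mathcal Y\to[0,4]$ estimates $q_k=\min(r[g_k],4)$. Each block of $N$ steps with a common step-size is a *stage*.

### 3.3 A Robust Maximum Principle

The curvature of $J$ in $L^2(\nu)$ is controlled only where $r$ is bounded. We must therefore show that the *excess*
$$\mathcal E_a(g)=\int(r[g]-a)_+\,d\nu$$
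becomes as small as $\tilde O(1/n)$, although the errors do not decay.

Along the exact flow the excess decreases, but errors can make it grow. We follow instead the entropy needed to remove it. For $a\ge1$ and $\delta\ge0$, define
$$\mathcal K_{a,\delta}=\Big\{\varpi\in\mathcal C:\ \varpi_{\mathcal Y}=s\nu,\ \int(s-a)_+d\nu\le\delta\Big\},\qquad \Psi_{a,\delta}(g)=\inf_{\varpi\in\mathcal K_{a,\delta}}H(\varpi\,\|\,\pi[g]).$$
Errors increase $\Psi_{a,\delta}$ in proportion to the excess at level $a$. The flow decreases it in proportion to the excess at a slightly higher level. This permits an iteration over levels in the manner of De Giorgi (1957).

The result covers both $G(r)=\log r$ and $G(r)=\min(r,4)-1$.

**Theorem 3.2.** *Let $G:(0,\infty)\to\mathbb R$ be nondecreasing, with $G(y)-G(x)\ge(y-x)/2$ for $1\le x\le y\le2$. Let $(g_t)$ be a possibly random curve of bounded potentials with deterministic $g_0$. Suppose it is piecewise $C^1$ in the uniform norm, with $\|\dot g_t\|_\infty\le V$. Suppose that for some $\eta>0$ and almost all $t$,*
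$$\zeta_t:=\int\big(|\dot g_t+G(r[g_t])|-\eta\big)_+\,(r[g_t]+2)\,d\nu\qquad\text{satisfies}\qquad\mathbb E\,\zeta_t\le\bar\zeta .$$
*If $a\ge1$, $L\ge1$ is an integer and $a+8\eta L^2\le2$, then for every $t>0$,*
$$\mathbb E\,\mathcal E_{a+8\eta L^2}(g_t)\le\frac{\Psi_{a,0}(g_0)}{\eta t}+\frac{3L\bar\zeta}{2\eta}+(3L+4Vt)\,2^{-L}.$$

For example, suppose that $r[g_0]\le a$ and that an adversary perturbs the velocity by at most $\eta$. Then the first two terms vanish. Up to a negligible excess, the ratio rises by $O(\eta\log^2t)$, whereas adding up the errors would give $O(\eta t)$.

### 3.4 The Optimal Rate under Noise and Bias

Exponentiating $\tilde u$ would introduce a new bias, so we use a truncated exponential series with independent factors. At $g_k$, let $U_0,\dots,U_L$ be the means of $L+1$ batches of $B$ calls each. Put
$$\hat q_k=\operatorname{clip}_{[0,4]}\Big(e^{U_0}\sum_{j=0}^L\frac1{j!}\prod_{i=1}^j(U_i-U_0)\Big).\tag{4}$$

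**Theorem 3.3.** *Let Assumption 1 hold and let $n\ge2$. Run (3)–(4) from $g_0=0$ with*
$$L=\lceil2\log_2n\rceil,\qquad B=\lceil K_0(1+\sigma^2)L^5\rceil,\qquad N=\Big\lfloor\frac n{L(L+1)B}\Big\rfloor .$$
*The run makes at most $n$ oracle calls, and its last iterate satisfies*
$$\mathbb E\,\mathsf h^2(g_{LN})\le K\,\frac{(1+H_0)(1+\sigma^2)L^{12}}{n}+KL^6b^2 .$$

The scheme needs to know neither $H_0$ nor $b$. The dependence on $n$ and $b$ is optimal up to the logarithms.

**Proposition 3.4.** *Consider any algorithm that accesses $\pi^0$ only through $n$ oracle calls and returns a potential $\hat g$. There are a problem with $H_0\le1$ and an oracle satisfying Assumption 1 for which $\mathbb E\,\mathsf h^2(\hat g)\gtrsim\min\{1,\sigma^2/n+b^2\}$.*

*Remark.* Theorem 3.3 of Karimi et al. assumes that $\tilde u$ is unbiased and that $\mathbb E\|\tilde u\|_\infty^2\le\sigma^2$ at every query. This allows heavier tails than Assumption 1, but it forces $r\le e^\sigma$ throughout. Under that hypothesis, a simpler form of our argument gives last-iterate relative entropy $O_\sigma((1+H_0)\log^3n/n)$; see Appendix B.4.

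*Remark.* The theorem applies to Schrödinger bridges by taking $\pi^0$ to be the law of the endpoints of the reference process started from $\mu$. The output is then an exact bridge from $\mu$ to a law close to $\nu$.

## 4 Extension to Semi-Discrete Transport

Now let $\mathcal Y$ have $m\ge2$ points, and put $\nu_{\min}=\min_y\nu(y)>0$. The source $\mu$ is arbitrary and is known only through independent samples. We scale the cost so that $\int\max_y|c(x,y)|\,\mu(dx)\le1$. At inverse temperature $\beta$, we write
$$\pi[g](y\,|\,x)\propto e^{g(y)-\beta c(x,y)} .$$
The proofs for this section are in Appendix C.

**§ The algorithm.** Given $n$ and $\varepsilon\in(0,1]$, set
$$L=\lceil4\log_2(n/\varepsilon)\rceil,\qquad\alpha=\frac1{8L},\qquad B=\Big\lceil\frac{K_0L^5}{\nu_{\min}}\Big\rceil,\qquad N=\Big\lfloor\frac n{8L^3B}\Big\rfloor .$$
Start from $g=\log\nu$ and $\beta=\varepsilon^{-1}(1+\alpha)^{-8L^2}$. Repeat the following *phase* $8L^2$ times.

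1. Multiply both $g$ and $\beta$ by $1+\alpha$.
2. Make one run of (3) from $g$. Each step draws fresh samples $X_1,\dots,X_B\sim\mu$ and uses
$$\hat q_k(y)=\min\Big\{4,\ \frac1{B\nu(y)}\sum_{i=1}^B\pi[g_k](y\,|\,X_i)\Big\}.$$

The algorithm ends at $\beta=1/\varepsilon$. It reads at most $n$ samples, spends $O(m)$ operations on each, and stores $O(m)$ numbers.

**Theorem 4.1.** *If $n\nu_{\min}\ge KL^{20}$, then with probability at least $1-1/n$ the final coupling $\pi$ satisfies*
$$\max_{y\in\mathcal Y}\Big|\frac{\pi_{\mathcal Y}(y)}{\nu(y)}-1\Big|\le\frac{KL^{10}}{\sqrt{n\nu_{\min}}}.$$

Up to logarithms, this is the error of merely *estimating* the marginal of a given coupling from $n$ draws. It cannot be improved by storing the samples.

**Proposition 4.2.** *Suppose that $n\nu_{\min}\ge1$ and $e^{2/\varepsilon}\ge100/\nu_{\min}$. There is a cost with values in $\{0,1\}$ with the following property. For every estimator $\hat g$ based on $n$ samples, some $\mu$ gives $\|r[\hat g]-1\|_\infty\gtrsim(n\nu_{\min})^{-1/2}$ with probability at least $1/4$.*

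**§ Unregularized transport.** Suppose there is $M\ge1$ such that, for all $\psi\in\mathbb R^{\mathcal Y}$ and $t>0$, the two largest values of $\psi(\cdot)-c(X,\cdot)$ are within $t$ of each other with probability at most $Mt$. This holds for the quadratic cost whenever the one-dimensional projections of $\mu$ have bounded densities.

Put $\psi=\varepsilon g$. Replacing the softmax by an argmax changes the mass of each atom by at most $Mt+me^{-t/\varepsilon}$. Take $\varepsilon=(Mn^2)^{-2}$ and $t=\sqrt\varepsilon$. Then Theorem 4.1 also holds for the masses of the Laguerre cells of $\psi$, and $M$ enters only through $L$.

## 5 Conclusions and Future Work

Up to logarithms, noisy marginals do not degrade the general $1/n$ guarantee for Sinkhorn, provided the logarithm in the update is replaced and the step-sizes decay geometrically.

Several limitations remain. The logarithmic powers are large, so the theorems determine rates rather than practical parameters. We do not know whether the product $H_0\sigma^2$ in Theorem 3.3 is necessary, or whether the theorem holds in relative entropy when the ratio is unbounded. Finally, our errors act on the potential. Errors that take the coupling out of the family $\pi[g]$, such as arbitrary errors in a learned drift, are not covered.

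## Appendix A. Background

For bounded $h$, the definition of $\pi[g]$ gives
$$|\log r[g+h]-\log r[g]|\le\sup h-\inf h,\qquad\|r[g+h]-r[g]\|_{L^1(\nu)}\le2\|h\|_\infty .\tag{A.1}$$
The second bound follows by differentiating $\pi[g+th]$ in $t$.

Let $\varpi\in\mathcal C$ have finite entropy relative to $\pi^0$, with $\varpi_{\mathcal Y}=s\nu$. By Hoeffding's lemma,
$$\begin{aligned}H(\varpi\|\pi[g+h])-H(\varpi\|\pi[g])&=\int\log\mathbb E_{\pi[g]}[e^h\,|\,x]\,d\mu-\int hs\,d\nu\\&\le\int h\,(r[g]-s)\,d\nu+\tfrac12\|h\|_\infty^2 .\end{aligned}\tag{A.2}$$
The equality shows that $\Psi_{a,\delta}$ is 2-Lipschitz in the uniform norm. It is finite because $\Psi_{a,\delta}(0)\le H_0$.

We use the following standard results.

- Let a set of probability measures be convex and closed in total variation. If $H(\cdot\,\|\pi)$ is finite somewhere on it, then it has a unique minimizer there (Csiszár, 1975).
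- On a Hilbert space, the conjugate of a proper, nonnegative, $1/M$-strongly convex function is $M$-smooth, meaning that its gradient is $M$-Lipschitz (Bauschke and Combettes, 2017).
- If $\Phi$ is convex and $M$-smooth, then $x\mapsto x-\gamma\nabla\Phi(x)$ is nonexpansive for $0\le\gamma\le1/M$, and (ibid.)
$$\Phi(x)\ge\Phi(x')+\langle\nabla\Phi(x'),x-x'\rangle+\tfrac1{2M}\|\nabla\Phi(x)-\nabla\Phi(x')\|^2 .\tag{A.3}$$

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.1

Put $T=\sum_k\gamma_k$, $W=16(T+1)$ and $z_0=\sqrt W$. Let $\mu$ be uniform on $[-W,W]$, and let $\nu=(\frac12,\frac14,\frac14)$ on $\mathcal Y=\{0,+,-\}$. Take $\varepsilon=1$ and $c(x,y)=-(x+z_0)\mathbf 1_{y\ne0}$. The noise is $\omega_k(0)=0$ and $\omega_k(\pm)=\pm\xi_k$, where the $\xi_k$ are independent random signs.

With $S(x)=1/(1+e^{-x})$, define $P(z)=\int S(x+z)\,\mu(dx)$. Then $P(0)=\frac12$ and $P'(z)=(S(z+W)-S(z-W))/(2W)$. Hence, for $0\le z\le W/2$,
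$$\frac z{4W}\le P(z)-\frac12\le\frac z{2W},\qquad0\le\log\frac{P(z)}{1-P(z)}\le\frac{3z}W .$$
The potential $-z_0\mathbf 1_{y\ne0}$ gives the marginal $\nu$. Therefore $H_0=\int_0^{z_0}(P(z)-\frac12)\,dz\le\frac14$.

Set
$$d_k=\tfrac12(g_k(+)-g_k(-)),\qquad\ell_k=\log\cosh d_k,\qquad z_k=z_0+\tfrac12(g_k(+)+g_k(-))-g_k(0).$$
With $P_k=P(z_k+\ell_k)$, we have $r[g_k](\pm)=2P_ke^{\pm d_k-\ell_k}$ and $r[g_k](0)=2(1-P_k)$. Thus (1) reads
$$d_{k+1}=(1-\gamma_k)d_k-\gamma_k\xi_k,\qquad z_{k+1}=z_k+\gamma_k\ell_k-\gamma_k\log\frac{P_k}{1-P_k}.$$
It follows that $|d_k|\le1$ and $d_k^2/3\le\ell_k\le\frac12$. By induction, $0\le z_k\le z_0+\frac12\sum_{j<k}\gamma_j$, so that $z_k+\ell_k\le W/2$, and
$$z_{k+1}\ge(1-3\gamma_k/W)z_k+(1-3/W)\gamma_k\ell_k .$$
Consequently $z_n\ge\frac12(z_0+\sum_k\gamma_k\ell_k)$.

Next, $\mathbb Ed_{k+1}^2\ge(1-2\gamma_k)\mathbb Ed_k^2+\gamma_k^2$. Summing gives
$$2\sum_k\gamma_k\mathbb Ed_k^2\ge\sum_k\gamma_k^2-1\ge T^2/n-1 .$$
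Hence
$$\mathbb E\,\mathsf h(g_n)\ge\mathbb EP_n-\frac12\ge\frac{\mathbb Ez_n}{4W}\gtrsim\frac1{\sqrt W}+\frac{T^2}{nW}.$$
The first term is $\gtrsim n^{-1/3}$ if $T\le n^{2/3}$, and the second is otherwise. Jensen's inequality completes the proof. ∎

### B.2 The Maximum Principle

**Lemma B.1.** *Let $\varpi$ attain $\Psi_{a,\delta}(g)$, and write $r=r[g]$ and $\varpi_{\mathcal Y}=s\nu$. Then $s(y)$ lies between $r(y)$ and $a$ for $\nu$-a.e. $y$, and*
$$\int|r-s|\,d\nu=2(\mathcal E_a(g)-\delta)_+ .$$

*Proof.* The minimizer exists by Csiszár's theorem. Write $\pi=\pi[g]$ and $f=d\varpi/d\pi$, and take conditional expectations under $\pi$. Then $\mathbb E[f|x]=1$ and $s=r\,\mathbb E[f|y]$. The entropy equals $\int(f\log f-f+1)\,d\pi$. It therefore decreases strictly if $f$ is moved pointwise towards $1$ on a set of positive measure.

Suppose that $A=\{s>\max(r,a)\}$ has positive measure. Put
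$$\theta(y)=\mathbf 1_A\frac{s-a}s,\qquad\theta'(x)=\frac{\mathbb E[\theta\,(f-1)_+|x]}{\mathbb E[(f-1)_+|x]},\qquad f'=f-\theta\,(f-1)_++\theta'\,(1-f)_+ ,$$
with $0/0=0$. Both $\theta$ and $\theta'$ take values in $[0,1]$, so $f'$ lies between $f$ and $1$. Since $\mathbb E[(f-1)_+|x]=\mathbb E[(1-f)_+|x]$, we have $\mathbb E[f'|x]=1$. Also $f'\ne f$ with positive probability, because $\mathbb E[f|y]>1$ on $A$.

The subtracted term lowers $s$ only on $A$, and by at most $\theta s=s-a$. It therefore lowers $\int(s-a)_+d\nu$ by exactly its mass. The added term has the same mass, and raises this integral by at most that amount. So $f'\pi\in\mathcal K_{a,\delta}$, which contradicts minimality.

Suppose next that $A=\{s<\min(r,a)\}$ has positive measure. Take $\theta=\mathbf 1_A\min\{1,(a-s)/r\}$ and $f'=f+\theta\,(1-f)_+-\theta'\,(f-1)_+$, where $\theta'(x)\in[0,1]$ is chosen so that $\mathbb E[f'|x]=1$. The added term raises $s$ only on $A$, and by at most $\theta r\le a-s$. It creates no excess, and we reach the same contradiction.

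The first assertion gives $\int(r-s)_+d\nu=\mathcal E_a(g)-\int(s-a)_+d\nu$. If $\mathcal E_a(g)\le\delta$, then $\varpi=\pi$. Otherwise the constraint is active, since mixing $\varpi$ with $\pi$ lowers the entropy. The second assertion follows because $r$ and $s$ have the same integral. ∎

*Proof of Theorem 3.2.* We argue pathwise until the last step.

*Step 1: dissipation.* Let $1\le a'\le2-8\eta$ and $\delta\ge0$. Apply Lemma B.1 at $g_t$ with level $a'$, and put $e=\dot g_t+G(r)$. By (A.2) and $\int(r-s)\,d\nu=0$, for almost every $t$,
$$\frac d{dt}\Psi_{a',\delta}(g_t)\le-\int(G(r)-G(a'))(r-s)\,d\nu+\int e\,(r-s)\,d\nu .$$
The first integrand is nonnegative by the lemma. On the set $\{r>a'+8\eta\}$ it is at least $4\eta(r-s)$. The integral of $r-s$ over that set is at least $(\mathcal E_{a'+8\eta}(g_t)-\delta)_+$.

Since $|r-s|\le r+2$, the second integral is at most $\eta\int|r-s|\,d\nu+\zeta_t$. Hence
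$$\frac d{dt}\Psi_{a',\delta}(g_t)\le-4\eta\,(\mathcal E_{a'+8\eta}(g_t)-\delta)_++2\eta\,(\mathcal E_{a'}(g_t)-\delta)_++\zeta_t .$$

*Step 2: iteration over levels.* Suppose that $a'+8\eta L\le2$, and fix times $t'<t''$. Put
$$F_j=\int_{t'}^{t''}(\mathcal E_{a'+8\eta j}(g_\tau)-\delta)_+\,d\tau .$$
The function $\Psi$ is nonnegative and nonincreasing in the level. So Step 1 gives, for $j<L$,
$$F_{j+1}\le\frac{F_j}2+\frac1{4\eta}\Big(\Psi_{a',\delta}(g_{t'})+\int_{t'}^{t''}\zeta_\tau\,d\tau\Big).$$
Since $F_0\le t''-t'$, we obtain
$$F_L\le2^{-L}(t''-t')+\frac1{2\eta}\Big(\Psi_{a',\delta}(g_{t'})+\int_{t'}^{t''}\zeta_\tau\,d\tau\Big).\tag{B.1}$$

*Step 3: iteration over times.* We pass from averages to the endpoint through shrinking windows, in the spirit of Shamir and Zhang (2013). For $0\le j<L$, let
$$I_j=[t-2^{-j}t,\ t-2^{-j-1}t],\qquad a_j=a+8\eta L(j+1),$$
and let $m_j$ be the average of $\mathcal E_{a_j}(g_\tau)$ over $I_j$. Applying (B.1) on $I_0$ with $a'=a$ and $\delta=0$ gives
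$$\mathbb Em_0\le2^{-L}+\frac{\Psi_{a,0}(g_0)}{\eta t}+\frac{\bar\zeta}{2\eta}.$$

For $j\le L-2$, choose $t'\in I_j$ with $\mathcal E_{a_j}(g_{t'})\le m_j$. Then $\Psi_{a_j,m_j}(g_{t'})=0$. Apply (B.1) from $t'$ to the right end of $I_{j+1}$, with $a'=a_j$ and $\delta=m_j$. Since $|I_j\cup I_{j+1}|=3|I_{j+1}|$,
$$m_{j+1}\le m_j+3\cdot2^{-L}+\frac1{2\eta|I_{j+1}|}\int_{I_j\cup I_{j+1}}\zeta_\tau\,d\tau .$$
Summing and taking expectations,
$$\mathbb Em_{L-1}\le\frac{\Psi_{a,0}(g_0)}{\eta t}+3L\Big(2^{-L}+\frac{\bar\zeta}{2\eta}\Big).$$
Every point of $I_{L-1}$ is within $2^{1-L}t$ of $t$. So (A.1) gives $\mathcal E_{a_{L-1}}(g_t)\le m_{L-1}+4Vt\,2^{-L}$. ∎

### B.3 A Smooth Surrogate and Step Decay

For $a\ge1$ and $g\in L^2(\nu)$, define
$$J_a(g)=\sup_{\varpi\in\mathcal K_{a,0}}\Big\{\int g\,d(\varpi_{\mathcal Y}-\nu)-H(\varpi\|\pi^0)\Big\}.$$

**Lemma B.2.** *The function $J_a$ is convex and $a$-smooth on $L^2(\nu)$, and $J_a(0)-\inf J_a\le H_0$. For bounded $g$, we have $\nabla J_a(g)=s-1$, where $0\le s\le a$ and $\int|r[g]-s|\,d\nu=2\mathcal E_a(g)$.*

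*Proof.* Take $\varpi_0,\varpi_1\in\mathcal K_{a,0}$ of finite entropy, with marginal densities $s_0,s_1$. Let $\varpi_\theta=(1-\theta)\varpi_0+\theta\varpi_1$. The convexity gap of $H(\cdot\,\|\pi^0)$ at $\varpi_\theta$ equals
$$(1-\theta)H(\varpi_0\|\varpi_\theta)+\theta H(\varpi_1\|\varpi_\theta).$$
Passing to $\mathcal Y$-marginals can only lower this quantity. Since $(s\log s)''\ge1/a$ on $(0,a]$, it is at least $\frac{\theta(1-\theta)}{2a}\|s_0-s_1\|^2_{L^2(\nu)}$.

Thus the least entropy compatible with a given $s\le a$ is a $1/a$-strongly convex function of $s-1$. Its conjugate is $J_a$, which is therefore $a$-smooth. Clearly $J_a(0)\le0$ and $J_a\ge-H_0$.

For bounded $g$, the expression being maximized equals $J(g)-H(\varpi\|\pi[g])$. Its maximizer is the coupling of Lemma B.1 with $\delta=0$, so $s-1$ is a subgradient, and hence the gradient. ∎

The next lemma combines the step decay of Ge et al. (2019) with a discrete form of the regularizing estimate of Brezis (1973). Comparable gradient bounds were obtained through recursive regularization by Allen-Zhu (2018) and Foster et al. (2019).

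**Lemma B.3.** *Let $\Phi$ be convex and $M$-smooth on a separable Hilbert space. Let $\gamma_k=2^{-\lfloor k/N\rfloor}\gamma_0$, with $\gamma_0\le1/M$ and $N\le2^{L-1}$. From a deterministic $x_0$, let*
$$x_{k+1}=x_k-\gamma_k(\nabla\Phi(x_k)+u_k+\xi_k).$$
*Here $u_k$ is determined by the past, and $\xi_k$ is conditionally centered with $\mathbb E\|\xi_k\|^2\le\varsigma^2$. Then*
$$\mathbb E\|\nabla\Phi(x_{LN})\|^2\le\frac{2(\Phi(x_0)-\inf\Phi)}{\gamma_0N}+\frac{16L\varsigma^2}N+\frac{16}N\sum_{k<LN}\mathbb E\|u_k\|^2 .$$

*Proof.* First consider exact steps $y_{k+1}=y_k-\gamma p_k$, with $p_k=\nabla\Phi(y_k)$ and $\gamma\le1/M$. Put $T=\gamma N$. By nonexpansiveness, $\|p_k\|$ is nonincreasing. By (A.3),
$$\Phi(y_k)-\Phi(y_{k+1})\ge\tfrac\gamma2(\|p_k\|^2+\|p_{k+1}\|^2)\ge\gamma\|p_N\|^2\qquad(k<N).\tag{B.2}$$
For any $w$, combine the first inequality with $\Phi(y_k)-\Phi(w)\le\langle p_k,y_k-w\rangle$. This gives
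$$2\gamma(\Phi(y_{k+1})-\Phi(w))+\gamma^2\|p_{k+1}\|^2\le\|y_k-w\|^2-\|y_{k+1}-w\|^2 .$$
Sum over $k<N$, using $\Phi(y_{k+1})\ge\Phi(y_N)+\gamma(N-k-1)\|p_N\|^2$:
$$T^2\|p_N\|^2\le\|y_0-w\|^2-\|y_N-w\|^2+2T(\Phi(w)-\Phi(y_N)).$$
Since $\Phi(w)-\Phi(y_N)\le\|\nabla\Phi(w)\|\,\|y_N-w\|$, we conclude that
$$\|p_N\|^2\le\|\nabla\Phi(w)\|^2+\|y_0-w\|^2/T^2 .\tag{B.3}$$

Now let $T_i=2^{-i}\gamma_0N$. Let $w_i$ be the result of performing stage $i$ exactly, starting from $x_{iN}$. Within this stage, the root mean square distance $d_k$ between the noisy and exact iterates satisfies
$$d_{k+1}^2\le\big(d_k+\gamma_k(\mathbb E\|u_k\|^2)^{1/2}\big)^2+\gamma_k^2\varsigma^2 .$$
By induction, after $j$ steps of the stage it is at most $\gamma_{iN}$ times the sum of $\varsigma\sqrt j$ and the $j$ terms $(\mathbb E\|u_k\|^2)^{1/2}$. Hence
$$\mathbb E\|x_{(i+1)N}-w_i\|^2\le T_i^2\theta_i,\qquad\theta_i:=\frac2N\Big(\varsigma^2+\sum_{k\in\text{stage }i}\mathbb E\|u_k\|^2\Big).$$

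By (B.2), $\|\nabla\Phi(w_0)\|^2\le(\Phi(x_0)-\inf\Phi)/T_0$. Applying (B.3) to stage $i+1$ with $w=w_i$ gives
$$\mathbb E\|\nabla\Phi(w_{i+1})\|^2\le\mathbb E\|\nabla\Phi(w_i)\|^2+4\theta_i .$$
Finally, $MT_{L-1}\le1$, so $\mathbb E\|\nabla\Phi(x_{LN})\|^2\le2\,\mathbb E\|\nabla\Phi(w_{L-1})\|^2+2\theta_{L-1}$. Adding up proves the lemma. ∎

### B.4 Proof of Theorem 3.3

**Lemma B.4.** *Conditionally on the past, at each $y$, the estimator (4) satisfies*
$$\mathbb E\big(|\hat q_k-q_k|-\eta/2\big)_+\lesssim\lambda^2/\eta+4^{-L}.$$
*If $r[g_k](y)\le3$, it also satisfies $|\mathbb E\hat q_k-q_k|\lesssim|\lambda|+2^{-L}$.*

*Proof.* Write $r'=r[g_k]e^\lambda$ and $U_i=\log r'+\epsilon_i$. The $\epsilon_i$ are independent, centered and sub-Gaussian, with variance proxy $\sigma^2/B\le1$. Then $\hat q_k=\operatorname{clip}_{[0,4]}(r'Z)$, where
$$Z=e^{\epsilon_0}\sum_{j\le L}\frac1{j!}\prod_{i=1}^j(\epsilon_i-\epsilon_0).$$
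We have $\mathbb E[Z|\epsilon_0]=e^{\epsilon_0}\sum_{j\le L}(-\epsilon_0)^j/j!$, which differs from $1$ by at most $2^{-L}e^{3|\epsilon_0|}$. Minkowski's inequality gives $\mathbb E[Z^2|\epsilon_0]^{1/2}\le e^{2|\epsilon_0|+1}$. Hence $|\mathbb EZ-1|\lesssim2^{-L}$ and $\mathbb EZ^2\lesssim1$.

By the choice of $B$, the event $A=\{\max_i|\epsilon_i|\le\eta/200\}$ has probability at least $1-4^{-L}$. On $A$ we have $|Z-1|\le e^{3\eta/200}-1\le\eta/16$. Therefore, on $A$,
$$|\hat q_k-q_k|\le4|Z-1|+4|\lambda|\le\eta/4+4|\lambda| .$$
The first claim follows from $(4|\lambda|-\eta/4)_+\le16\lambda^2/\eta$.

The second claim is trivial if $|\lambda|>1/10$. Otherwise $r'\le3.4$, and there is no clipping on $A$. So $|\mathbb E\hat q_k-r'\mathbb EZ|\le r'\,\mathbb E[|Z|\mathbf 1_{A^c}]\lesssim2^{-L}$. Since $|r'-q_k|\lesssim|\lambda|$, the claim follows. ∎

*Proof of Theorem 3.3.* If $N=0$, the bound follows from $\mathsf h^2\le2$. So assume $N\ge1$.

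*The excess is small.* Interpolate the iterates linearly, placing $g_k$ at time $t_k=\sum_{j<k}\gamma_j$. Apply Theorem 3.2 with $G(r)=\min(r,4)-1$, $V=3$ and $a=1$.

By (A.1), $\log r$ changes by at most $4\gamma_0$ during a step. Hence $G(r)$ changes by at most $16\gamma_0=\eta/2$. During step $k$ we therefore have
$$\zeta_t\le2\int\big(|\hat q_k-q_k|-\eta/2\big)_+(r[g_k]+1)\,d\nu .$$
Lemma B.4 gives $\bar\zeta\lesssim L^2b^2+4^{-L}$. Since $\Psi_{1,0}(0)=H_0$ and $\gamma_0\min(k,N)\le t_k\le n$, we obtain
$$\mathbb E\,\mathcal E_2(g_k)\lesssim\frac{L^4H_0}{\min(k,N)}+L^5b^2+\frac1n,\qquad1\le k\le LN .\tag{B.4}$$

*The scheme is a biased gradient method for $J_2$.* Write $\nabla J_2(g_k)=s_k-1$, and let $\mathbb E_k$ denote expectation given the past. Then (3) has the form of Lemma B.3, with
$$u_k=\mathbb E_k\hat q_k-s_k,\qquad\xi_k=\hat q_k-\mathbb E_k\hat q_k,\qquad M=2,\qquad\varsigma=2 .$$
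Since $|q_k-s_k|\le\min\{4,|r[g_k]-s_k|\}$, Lemma B.2 gives $\|q_k-s_k\|^2\le8\mathcal E_2(g_k)$. Also $\nu(r[g_k]>3)\le\mathcal E_2(g_k)$. Together with Lemma B.4, these bounds give
$$\|u_k\|^2\lesssim\mathcal E_2(g_k)+b^2+4^{-L}.$$
Now use Lemma B.3, (B.4), $\mathcal E_2(g_0)\le1$ and $\sum_{k=1}^{LN}1/\min(k,N)\lesssim L$. They yield
$$\mathbb E\|s_{LN}-1\|^2\lesssim(1+H_0)L^5/N+L^6b^2 .$$

*Conclusion.* We have $(\sqrt r-1)^2\le2|r-s|+2(s-1)^2$. Therefore
$$\mathsf h^2(g_{LN})\le4\mathcal E_2(g_{LN})+2\|s_{LN}-1\|^2 .$$
The theorem follows from (B.4) and $1/N\lesssim(1+\sigma^2)L^7/n$. ∎

*The hypothesis of Karimi et al.* Suppose instead that $\tilde u$ is unbiased with $\mathbb E\|\tilde u\|_\infty^2\le\sigma^2$. Then $|\log r[g]|\le\sigma$, so $\nabla J_{e^\sigma}(g)=r[g]-1$ at every iterate. Take $\gamma_0=e^{-\sigma}$ and $N=\lfloor n/L^2\rfloor$. From $L$ independent calls, form the unclipped estimate $\hat q=\sum_{j\le L}\frac1{j!}\prod_{i=1}^j\tilde u_i$. Its second moment is at most $e^{2\sigma}$, and its bias for $r[g]$ is at most $2^{-L}e^{2\sigma}$. Lemma B.3 bounds the expected $\chi^2$ divergence of the last marginal, and hence its relative entropy, by $O_\sigma((1+H_0)L^3/n)$.

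### B.5 Proof of Proposition 3.4

Let $\mathcal X$ be a point, and let $\nu$ be uniform on $\{-1,1\}$. For $0<\theta\le1$, consider the two problems $\pi^0(y)\propto e^{\pm\theta y}$. Both have $H_0=\log\cosh\theta\le1$. Every potential has $\mathsf h^2\gtrsim\theta^2$ in at least one of them. By (A.1), their log-ratios differ by at most $4\theta$ at every query.

With independent $N(0,\sigma^2)$ noise at the two points, the laws of the two transcripts have relative entropy at most $16n\theta^2/\sigma^2$. For $\theta=\min\{1,\sigma/(8\sqrt n)\}$, Pinsker's inequality bounds their total variation distance by $1/2$. So the expected error is $\gtrsim\theta^2$ in one of the problems.

For $\theta=\min\{1,b/6\}$, an admissible bias makes the two oracles identical, and the same conclusion holds. Take the larger of the two bounds. ∎

## Appendix C. Proofs of Section 4

### C.1 The Exact Flow

Fix $\beta$, and write $v[g]=r[g]-1$ for the gradient of $J$ in $L^2(\nu)$. Let
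$$\mathcal G_\kappa=\{g:\|v[g]\|_\infty\le\kappa\}.$$
The function $J$ is smooth and convex, and it is bounded below by Jensen's inequality. Under the hypothesis of Theorem 4.1, $m\le1/\nu_{\min}\le n$ and $2^{-L}\le n^{-4}$.

For each $x$, the law $\pi[g](\cdot|x)$ is the tilt of $\pi[w](\cdot|x)$ by $e^{g-w}$. This gives two properties.

- **(P1)** If $g-w$ attains its maximum at $y$, then $v[g](y)\ge v[w](y)$.
- **(P2)** For nondecreasing $\phi$, we have $\int\phi(g-w)(v[g]-v[w])\,d\nu\ge0$.

Property (P2) follows from Chebyshev's association inequality. It is complete accretivity in the sense of Bénilan and Crandall (1991). By (P1), the flow (2) is nonexpansive in the uniform norm. Comparing a solution with its time shifts shows that $\max v$ and $\max(-v)$ are nonincreasing along it.

**Lemma C.1 (Smoothing).** *Let $(w_t)$ solve (2), with $w_0$ within uniform distance $D>0$ of a point of $\mathcal G_\kappa$. Then $\|v[w_T]\|_\infty\le\kappa+2L^2D/T+1/n$.*

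*Proof.* By the preceding remarks, each $w_t$ is within $D$ of some $\tilde w_t\in\mathcal G_\kappa$. For $a>\kappa$, put
$$e_a(g)=\int(v[g]-a)_+d\nu\le1,\qquad\Theta_a(g)=J(g)-\min_{z\ge0}\Big\{J(g-z)+a\int z\,d\nu\Big\}\ge0 .$$
Let $z$ be a minimizer for $g=w_t$, and write $v=v[g]$ and $v'=v[g-z]$. Optimality gives $v'\le a$, with equality on $\{z>0\}$. On $\{z=0\}$, (P1) gives $v\le v'$. Hence $(v-v')(v-a)\ge(v-a)_+^2$ everywhere.

The minimum in the definition of $\Theta_a$ is convex in $g$ and has $v'$ as a subgradient. Both $v$ and $v'$ have mean zero. Therefore, for almost every $t$ and every $\Delta>0$,
$$\frac d{dt}\Theta_a(w_t)\le-\int(v-v')(v-a)\,d\nu\le-\int(v-a)_+^2d\nu\le-4\Delta\,e_{a+\Delta}(w_t).\tag{C.1}$$

At a maximum point of $\tilde w_t-(g-z)$, (P1) gives $v'\le\kappa<a$, so $z$ vanishes there. Thus $\tilde w_t-g+z\le D$ everywhere, and $z\le2D$. By convexity,
$$\Theta_a(w_t)\le\int z\,(v-a)\,d\nu\le2D\,e_a(w_t).\tag{C.2}$$

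By (C.1) and (C.2), for every $t$ there is $t'\in[t,t+D/\Delta]$ with $e_{a+\Delta}(w_{t'})\le e_a(w_t)/2$. Take $\Delta=LD/T$, and apply this $L$ times, starting from $t=0$ and $a=\kappa+\Delta$. At some time no later than $T$,
$$\max v\le\kappa+(L+1)\Delta+2^{-L}/\nu_{\min},$$
and this bound persists.

The function $g\mapsto J(-g)$ has all the properties just used, including (P1). Applying the argument to it bounds $\max(-v)$. ∎

The next lemma uses a level-set growth argument of the kind found in Agrawal et al. (2018). For related stability estimates under changes of $\varepsilon$, see Schmitzer (2019).

**Lemma C.2 (Cooling).** *Let $g\in\mathcal G_\kappa$ at inverse temperature $\beta$, where $\kappa\le\frac14$. Let $\frac1n\le\Delta\le\frac14$. At inverse temperature $(1+\alpha)\beta$, the potential $g'=(1+\alpha)g$ satisfies $r[g']\le\frac32$. It is within uniform distance $KL^2/\Delta$ of a point of $\mathcal G_{\kappa+\Delta}$.*

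*Proof.* Let $p(y|x)$ be the old kernel. The new kernel is $p^{1+\alpha}/\sum_yp^{1+\alpha}\le m^\alpha p\le e^{1/8}p$. This proves the first claim.

At the new temperature, let $z$ minimize $J(g'-z)+(\kappa+\Delta)\int|z|\,d\nu$, and put $w=g'-z$. By optimality, $w\in\mathcal G_{\kappa+\Delta}$, and $v[w]=(\kappa+\Delta)\operatorname{sign}z$ wherever $z\ne0$. It remains to bound $z$.

Let $\tilde p$ be the kernel of $w$. If $z(y)\ge z(y')+4L$, then
$$\tilde p(y|x)\le\frac{\tilde p(y|x)}{\tilde p(y'|x)}\le\frac{e^{-4L}}{p(y'|x)^2},\qquad\text{and hence}\qquad\tilde p(y|x)\,p(y'|x)\le e^{-2L}.$$
Draw $X\sim\mu$. Given $X$, draw $\tilde Y\sim\tilde p(\cdot|X)$ and $Y\sim p(\cdot|X)$ independently. Then
$$\mathbb P\big(z(\tilde Y)\ge z(Y)+4L\big)\le m^2e^{-2L}\le\Delta\nu_{\min}/2 .$$
Comparing the tails of $z(\tilde Y)$ and $z(Y)$ gives, for $t\ge0$,
$$(1+\kappa+\Delta)\,\nu(z>t+4L)\le(1+\kappa)\,\nu(z>t)+\Delta\nu_{\min}/2,$$
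$$(1-\kappa)\,\nu(z<-t-4L)\le(1-\kappa-\Delta)\,\nu(z<-t)+\Delta\nu_{\min}/2 .$$
A nonempty set has mass at least $\nu_{\min}$. So each time $t$ increases by $4L$, each tail either becomes empty or shrinks by a factor of at most $1-\Delta/3$. Hence $\|z\|_\infty\le4L(1+3\Delta^{-1}\log n)$. ∎

### C.2 Proof of Theorem 4.1

By Chernoff's bounds and the choice of $B$, at each step and each $y$,
$$\mathbb P\big(|\hat q_k(y)-q_k(y)|>\eta/2\ \big|\ \text{past}\big)\le4^{-L}.\tag{C.3}$$
The estimate before clipping is unbiased and at most $1/\nu_{\min}$. So if $r[g_k]\le3$, then $|\mathbb E_k\hat q_k-r[g_k]|\le n4^{-L}\le1/N$.

**Lemma C.3 (Tracking).** *Consider a stage $g_0,\dots,g_N$ with step-size $\gamma$, and let $(w_t)$ solve (2) from $g_0$. With conditional probability at least $1-n^{-3}$, either $\max r[g_k]>3$ for some $k<N$, or*
$$\|g_N-w_{\gamma N}\|_\infty\le2L\gamma\sqrt N .$$

*Proof.* Let $\tau$ be the first $k$ with $\max r[g_k]>3$. We may assume $\tau>0$, so that $\|v[w_t]\|_\infty\le2$ for all $t$. Put
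$$D_k=g_k-w_{k\gamma},\qquad\vartheta=\frac1{\gamma\sqrt N},\qquad\Xi_k=\int\cosh(\vartheta D_k)\,d\nu .$$
For $k<\tau$, the increment
$$D_{k+1}-D_k=-\int_{k\gamma}^{(k+1)\gamma}(v[g_k]-v[w_t])\,dt-\gamma(\hat q_k-r[g_k])$$
is uniformly $O(\gamma)$. Taylor's formula gives
$$\Xi_{k+1}\le(1+O(1/N))\,\Xi_k+\vartheta\int\sinh(\vartheta D_k)(D_{k+1}-D_k)\,d\nu .$$
The term containing $\hat q_k-r[g_k]$ has conditional expectation $O(\Xi_k/N)$.

In the other term, replace $\sinh(\vartheta D_k)$ by $\sinh(\vartheta(g_k-w_t))$ inside the time integral. The two differ by $O(N^{-1/2})\cosh(\vartheta D_k)$, so the replacement costs $O(\Xi_k/N)$. After it, the term is nonpositive by (P2).

Hence $\mathbb E_k\Xi_{k+1}\le(1+O(1/N))\,\Xi_k$ for $k<\tau$, and $\mathbb E\,\Xi_{N\wedge\tau}\lesssim1$. By Markov's inequality, the failure probability is $\lesssim1/(\nu_{\min}\cosh2L)$. This is below $n^{-3}$, since $n\ge K$. ∎

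*Proof of the theorem.* There are at most $n$ steps. So with probability at least $1-1/n$, none of the events in (C.3) occurs, and the conclusion of Lemma C.3 holds in every stage. We work on this event. Note that $N$ is of order $n\nu_{\min}/L^8$.

Initially $\beta\le2^{-L}/\varepsilon\le n^{-4}$. At $\beta=0$ the potential $\log\nu$ has $v=0$. Moreover, $|\partial_\beta\pi[g](y|x)|\le2\max_{y'}|c(x,y')|$. Hence initially $\|v\|_\infty\le2n^{-3}$.

Suppose that a phase begins with $\|v\|_\infty\le\kappa\le\frac14$. After cooling, $r\le\frac32$ by Lemma C.2. Apply Theorem 3.2 pathwise to the interpolated run, as in Appendix B.4, now with $a=\frac32$, $\Psi_{a,0}(g_0)=0$ and $\zeta_t=0$. It gives $\mathcal E_2(g_k)\le(3L+12n)2^{-L}\le\nu_{\min}$. Thus $r[g_k]\le3$ throughout the phase, and the second alternative of Lemma C.3 holds in every stage.

Let $w^{(i)}$ be the endpoint of the exact flow associated with stage $i$, which has duration $T_i=2^{-i}\gamma_0N$. We bound $\|v[w^{(i)}]\|_\infty$ stage by stage.

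- For stage $0$, use Lemma C.2 with $\Delta=L^3/\sqrt N$, followed by Lemma C.1. Since $T_0\gtrsim N/L^2$, this gives $\|v[w^{(0)}]\|_\infty\le\kappa+O(L^3/\sqrt N)$.
- Stage $i\ge1$ starts within distance $4LT_i/\sqrt N$ of $w^{(i-1)}$, by Lemma C.3. Lemma C.1 then gives $\|v[w^{(i)}]\|_\infty\le\|v[w^{(i-1)}]\|_\infty+O(L^3/\sqrt N)$.
- The last iterate is within $2L/\sqrt N$ of $w^{(L-1)}$, because $T_{L-1}\le1$. By (A.1), this changes $v$ by $O(L/\sqrt N)$.

So one phase increases $\|v\|_\infty$ by $O(L^4/\sqrt N)$. Over all $8L^2$ phases, the total is
$$O\Big(\frac{L^6}{\sqrt N}\Big)=O\Big(\frac{L^{10}}{\sqrt{n\nu_{\min}}}\Big).$$
The hypothesis $n\nu_{\min}\ge KL^{20}$ keeps both $\|v\|_\infty$ at the start of each phase and $\Delta$ below $\frac14$, which closes the induction. ∎

### C.3 Proof of Proposition 4.2

Let $\nu(y_0)=\nu_{\min}\le\frac12$. Take $\mathcal X=\{0,1\}$ and $c(x,y)=|x-\mathbf 1_{y=y_0}|$. Consider the two sources with
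$$\mu^\pm(1)=(1\pm\theta)\nu_{\min},\qquad\theta=\tfrac18(n\nu_{\min})^{-1/2}.$$
Their $\chi^2$ divergence is at most $16\theta^2\nu_{\min}=1/(4n)$. So the laws of $n$ samples are within $1/2$ in total variation.

Given a potential, write $p=\pi(y_0|1)$ and $p'=\pi(y_0|0)$. The odds of $p$ are $e^{2/\varepsilon}\ge100/\nu_{\min}$ times those of $p'$. The two ratios $r^\pm(y_0)$ have difference $2\theta(p-p')$ and average $p+(\nu_{\min}^{-1}-1)p'$.

If $p\le0.5$, the average is at most $0.51$. If $p'\ge0.3$, then $p\ge0.98$ and the average is at least $1.28$. In the remaining case, the difference is at least $0.4\,\theta$. Thus every potential has error at least $\theta/5$ for one of the two sources. The total variation bound then shows that, for one of them, this error occurs with probability at least $1/4$. ∎
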